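\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\wto}{\rightharpoonup}

\title{Efficient coding without Fisher information:\\ universal bias and variance for low-dimensional channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient-coding theories predict that perceptual errors scale as a power of the prior, and that the Bayesian mean is attracted to probable stimuli in estimation tasks but repelled from them in discrimination tasks. These predictions come from optimizing the Fisher information of smooth codes. We determine which of them hold for an observer who minimizes the true loss over all encodings into a general noisy channel. The stimulus is scalar, with a smooth positive prior on a bounded interval. The minimal loss $D$ tends to zero, and bias and variance are pooled over windows of stimuli. The channel may be discrete, multidimensional or correlated. We require only that its metric dimension be at most a small multiple of $\ln(1/D)/\ln\ln(1/D)$, and we show that this order is sharp. Every asymptotically optimal code then distributes its loss as a power of the prior that depends on the task alone. For squared-error estimation, the variance is proportional to the prior to the power $-2/3$, and the bias is $-1/2$ times its derivative. If a slowly varying metabolic cost is added, the limiting bias is still never repulsive. For discrimination with proportional rewards, optimality fixes the variance only up to a stimulus-dependent factor between $1/2$ and $1$, and every such factor occurs. Net repulsion is guaranteed between regions whose prior densities differ by a factor greater than eight, and the number eight cannot be lowered.
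\end{abstract}

\section{Introduction}

In encoding-decoding models of perception, a stimulus is turned into a noisy neural signal, from which the brain infers what it needs to act. When both stages are optimized, the statistics of percepts should follow from those of the environment. A large literature finds that precision should be a power of the prior \cite{GS,WS15,WSL,MP}, and that bias should be proportional to the derivative of the variance \cite{WS17,MP}. Prat-Carrabin and Woodford \cite{PW} made these predictions specific by optimizing both stages for the same task. Writing $\pi$ for the prior, and $b$ and $v$ for the bias and variance of the Bayesian mean, they obtained
\begin{equation}\label{eq:PW}
v\propto\pi^{-2/3},\quad b=-\tfrac12v'\quad\text{(estimation)};\qquad
v\propto\pi^{-4/3},\quad b=\tfrac14v'\quad\text{(discrimination)}.
\end{equation}
The first bias points towards probable stimuli. The second points away from them, and is called `anti-Bayesian'.

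The derivation of Eq.~(\ref{eq:PW}) assumes independent signals, replaces the loss by a functional of the Fisher information $I(x)$, and posits a bound on $\int\sqrt I$. It does not show that an optimal observer behaves in this way. With as few as two neurons, one can gain precision by folding the curve of mean responses until neighboring folds are almost confusable \cite{Shannon,SF}. Rare and large errors then compete with frequent and small ones, and the Fisher information, which sees only the latter, can be a poor guide to the loss \cite{Bethge}. The optimal code is in general unknown. It is thus unclear whether Eq.~(\ref{eq:PW}) expresses optimality, or only a convenient model of noise.

Here we answer this question, for a scalar stimulus on a bounded interval and in the limit of small loss, without computing the optimal code. We first show, for any channel, that an optimal code can depart from the power law only if gross errors account for a non-vanishing share of its loss. We then show that this cannot happen in a channel of low dimension. This class includes any fixed number of Poisson neurons or of correlated Gaussian neurons, with arbitrary tuning curves, as well as noiseless discrete codes. The dimension may grow with the precision, and we find the sharp order of admissible growth.

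The two halves of Eq.~(\ref{eq:PW}) turn out to have a different status. With bias and variance pooled over windows of stimuli, the estimation law holds for every low-dimensional channel, and no slowly varying metabolic cost can reverse its sign. The discrimination law needs a correction that measures the granularity of percepts. We characterize all possible corrections, and with them the priors for which an anti-Bayesian bias is unavoidable. The proofs are in the Supplementary Materials.

\section{Channels and their dimension}

The stimulus $x\in[0,1]$ has a positive, continuously differentiable prior density $\pi$, with distribution function $F$. A \emph{channel} consists of a set of inputs $m$ and, for each input, a distribution $P_m$ of the internal representation $r$. All spaces are standard Borel and all maps are measurable. For instance, $m$ may be the vector of mean firing rates of a population, restricted to a feasible set, and $r$ the vector of spike counts. An \emph{encoder} is any map $\mu$ from stimuli to inputs. It need not be monotone or continuous.

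We say that a channel has \emph{dimension at most $k$}, where $k\ge1$, if there are a bounded pseudometric $\rho$ on its inputs and an estimator $\hat m(r)$ of the input with the following properties.
\begin{itemize}
\item[(C1)] If $\rho(m,m')\le1$, the total-variation distance between $P_m$ and $P_{m'}$ is at most $1/4$.
\item[(C2)] For $R\ge2$, a ball of radius $R$ contains at most $R^k$ inputs at mutual distances greater than $1$.
\item[(C3)] $P_m\big(\rho(\hat m,m)>kt\big)\le2e^{-t}$ for all $m$ and all $t>0$.
\end{itemize}
In words, nearby inputs are confusable, the number of distinct inputs grows polynomially with distance, and the input can be roughly located. These conditions do not involve the encoder, and they allow the Fisher information to be infinite or undefined.

\begin{proposition}\label{prop:dim}
There is an absolute constant $C_0$ such that the following hold.
\begin{itemize}
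\item[(i)] Let $r=m+\nu\xi$, with $m$ in a bounded subset of $\mathbb R^d$, where $\xi$ has a density and $\E e^{\eta\|\xi\|}<\infty$ for some $\eta>0$. The dimension is bounded by a constant that depends only on the law of $\xi$. If $\xi$ is Gaussian, with any nonsingular covariance, it is at most $C_0d$.
\item[(ii)] Let $r$ consist of any finite number of independent signals with densities $f_i(\cdot|m)$, and let
\[
\rho(m,m')^2=16\sum_i\int\Big(\sqrt{f_i(\cdot|m)}-\sqrt{f_i(\cdot|m')}\Big)^2 .
\]
If $\rho$ satisfies (C2) with exponent $k_0\ge1$, the dimension is at most $C_0k_0$.
\item[(iii)] The spike trains of $d$ independent Poisson neurons, with rates in a bounded set, form a channel of dimension at most $C_0d$.
\end{itemize}
\end{proposition}

\section{Efficient coding}

\subsection{Tasks and efficient codes}

We consider two families of tasks, indexed as in Ref.~\cite{PW} by $a\in\{1,2\}$ and by an order $p\ge1$.

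In an \emph{estimation} task ($a=1$), a decoder turns $r$ into an estimate $x'\in[0,1]$, and the loss is $|x-x'|^p$. In a \emph{discrimination} task ($a=2$), two independent stimuli $x$ and $x'$ are sent independently through the same encoder and channel. The decoder is a possibly randomized rule that picks one of them, treating the two representations symmetrically. The loss is $|x-x'|^{p-1}$ if it picks the smaller, and zero otherwise. Thus $p=1$ corresponds to constant rewards, and $p=2$ to proportional rewards.

A \emph{code} is an encoder together with a decoder. Consider a sequence of channels, indexed by $n$, and let $D_n$ be the infimum of the expected loss over all codes. We assume throughout that $0<D_n\to0$. A sequence of codes is \emph{efficient} if its expected loss is $(1+o(1))D_n$. Exactly optimal codes, when they exist, are a special case.

The measure
\[
\lambda_n(A)=\E\big[\text{loss};\ (x,x')\in A\big]/D_n
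\]
records where the loss is incurred. We call the codes \emph{local} if $\lambda_n(|x-x'|>\delta)\to0$ for every $\delta>0$. Locality asks for much more than gross errors being rare: their probability must be small compared to the vanishing loss $D_n$.

\subsection{Distribution of the loss}

Define
\[
\gamma=\frac{2a}{p+1},\qquad Z=\int_0^1\pi^{\gamma/2}(x)\D x,\qquad h=\frac{\pi^{\gamma/2}}{Z}.
\]
We call the sequence of channels \emph{low-dimensional} if, for large $n$, channel $n$ has dimension at most $k_n$, with
\begin{equation}\label{eq:low}
k_n\le\frac1{10p}\,\frac{\ell_n}{\ln\ell_n},\qquad\text{where }\ell_n=\ln\frac1{D_n}.
\end{equation}
Any sequence of bounded dimension qualifies.

\begin{theorem}\label{thm:main}
Fix one of the tasks above.
\begin{itemize}
\item[(i)] For any sequence of channels, if the codes are efficient and local, then for every continuous $\varphi$,
\[
\int\varphi(x,x')\D\lambda_n\to\int_0^1\varphi(x,x)\,h(x)\D x .
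\]
\item[(ii)] If the channels are low-dimensional, every efficient sequence of codes is local. Moreover $D_n\sim Z^{p+1}U_n$, where $U_n$ is the minimal loss in the same task under the uniform prior.
\end{itemize}
\end{theorem}

A low-dimensional channel thus affects the distribution of the loss through a single number, $U_n$. The exponent $\gamma$ is the one that Ref.~\cite{PW} derives from a bound on $\int\sqrt I$, although no such bound is imposed here.

The substance of the theorem is part (ii), and we sketch its proof. Given any code, we give up a vanishing fraction of the stimuli, chosen so that the inputs still in use fall into well-separated clusters. Low dimension ensures that each cluster serves a set of stimuli of small total length, although this set may be scattered over the whole range. We then close the gaps in each set, and place the resulting intervals end to end. No error within a cluster grows, and every gross error within a cluster becomes a small one. A code that devoted a fixed share of its loss to gross errors would therefore be improved by a fixed factor.

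\section{Behavior of the Bayesian mean under efficient coding}

We now set $p=2$. In both tasks the optimal decoder then uses the Bayesian mean $\hat x=\E[x|r]$: it reports $\hat x$, or it picks the stimulus with the larger $\hat x$ and breaks ties at random. We assume this decoder from now on, and write
\[
b_n(x)=\E[\hat x-x\,|\,x],\qquad v_n(x)=\E[(\hat x-x)^2\,|\,x].
\]
These functions need not have pointwise limits after rescaling. With a discrete code, for example, $b_n$ is a sawtooth. We therefore pool trials over a window of stimuli, as an experimenter would. A \emph{window} is a $C^1$ function $\varphi$ that vanishes at $0$ and $1$. We write $f_n\wto f$ if $\int\varphi f_n\to\int\varphi f$ for every window, with derivatives in $f$ understood through integration by parts. In the results below the pooled mean error is $O(D_n)$, so the pooled $v_n$ equals the variance of the pooled errors up to $O(D_n^2)$. We accordingly call $v_n$ the variance.

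Theorems \ref{thm:est} and \ref{thm:disc}(i)--(ii) hold for efficient local codes in any channels. By Theorem~\ref{thm:main}, they hold for \emph{all} efficient codes in low-dimensional channels.

\subsection{Estimation}

\begin{theorem}\label{thm:est}
For efficient local codes in the squared-error task,
\[
\frac{v_n}{D_n}\wto v_*=\frac{\pi^{-2/3}}{Z},\qquad
\frac{b_n}{D_n}\wto-\frac12v_*'=\frac{\pi'}{3Z\pi^{5/3}} .
\]
\end{theorem}

\subsection{Discrimination}

Let $G_n$ be the distribution function of the percept $\hat x$, across all trials.

\begin{theorem}\label{thm:disc}
Consider efficient local codes for discrimination with proportional rewards.
\begin{itemize}
\item[(i)] Every subsequence has a further subsequence along which, for some measurable $\theta:[0,1]\to[\frac12,1]$,
\begin{equation}\label{eq:theta}
\frac{v_n}{D_n}\wto v_*=\frac{\theta\,\pi^{-4/3}}{Z},\qquad
\frac{b_n}{D_n}\wto\frac{(\pi v_*)'}{\pi},\qquad
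\frac{(G_n-F)^2}{D_n}\wto(1-\theta)h .
\end{equation}
The limiting bias equals $\frac14v_*'$ if and only if $\theta$ is constant almost everywhere.
\item[(ii)] Let $A$ and $B$ be disjoint closed intervals with $\min_A\pi>8\max_B\pi$. Let $\varphi$ be a window equal to $1$ between them, monotone on each, and zero beyond them. For all large $n$, the pooled bias $\int\varphi\pi b_n$ points from $A$ towards $B$.
\item[(iii)] Conversely, every measurable $\theta:[0,1]\to[\frac12,1]$ arises in Eq.~(\ref{eq:theta}) from efficient codes, for some channels of dimension at most $3$. In particular, if $\max\pi<8\min\pi$, there are such codes whose limiting bias has the sign of $\pi'$ everywhere.
\item[(iv)] For the channel $r\sim N(m,\nu^2)$, with $m\in[0,1]$ and $\nu\to0$, all efficient codes have $\theta=1$.
\end{itemize}
\end{theorem}

The last limit in Eq.~(\ref{eq:theta}) gives the meaning of $\theta$. Where percepts are smoothly distributed, $\theta=1$. Where they form clumps, comparisons end in ties, and the same variance causes up to twice as much loss. Efficiency fixes the loss at each stimulus, so it leaves a factor of two free in the variance. The bias is governed by $\pi v_*\propto\theta\pi^{-1/3}$, and this factor can therefore offset a factor of $2^3$ in the prior. Part (iv) concerns the channel simulated in Ref.~\cite{PW}, for which both halves of Eq.~(\ref{eq:PW}) are confirmed.

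\subsection{Metabolic costs}

So far, all feasible inputs have been free to use. Suppose now that input $m$ has a cost $c_n(m)\ge0$, such as its expected number of spikes times a price. The observer minimizes $\E(\hat x-x)^2+\E\,c_n(\mu(x))$. In this subsection $D_n$ and efficiency refer to this total, and $\lambda_n$ counts only the squared error.

\begin{theorem}\label{thm:cost}
\begin{itemize}
\item[(i)] For any channels and costs, consider efficient local codes. Every subsequence has a further subsequence along which $v_n/D_n\wto v_*$ and $b_n/D_n\wto(\pi v_*)'/\pi$, for some integrable $v_*\ge0$. Outside a null set of stimuli,
\begin{equation}\label{eq:mono}
\pi(x_1)>\pi(x_2)\ \Longrightarrow\ \pi^{2/3}(x_1)\,v_*(x_1)\ge\pi^{2/3}(x_2)\,v_*(x_2).
\end{equation}
\item[(ii)] Suppose that the channels are low-dimensional, and that the costs vary slowly: for some $\eta_n\to0$,
\[
c_n(m')\le(1+\eta_n)\,c_n(m)+\eta_nD_n\qquad\text{whenever }\rho(m,m')\le3\ell_n^4 .
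\]
Then every efficient sequence of codes is local.
\end{itemize}
\end{theorem}

By Eq.~(\ref{eq:mono}), $\pi v_*$ is nondecreasing on any interval where $\pi$ is strictly increasing, and nonincreasing where $\pi$ is strictly decreasing. The limiting bias therefore never points towards less probable stimuli. If the limiting variance is a nonzero multiple of a power $\pi^{-\gamma}$ of a nonconstant prior, then $\gamma\le2/3$.

Table~\ref{tab} collects the results that hold without costs.

\begin{table}[h]
\caption{\textbf{Predictions shared by all efficient codes in low-dimensional channels.} Entries are pooled limits; the loss and the variance are given up to a constant factor.}\label{tab}
\centering
\begin{tabular}{lcccl}
\toprule
Task & $\gamma$ & $\E[\text{loss}|x]$ & Variance & Bias\\
\midrule
Squared error & $2/3$ & $\pi^{-2/3}$ & $\pi^{-2/3}$ & $-\frac12v'$\\
Absolute error & $1$ & $\pi^{-1/2}$ & & \\
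Discrim., proportional rewards & $4/3$ & $\pi^{-1/3}$ & $\theta\pi^{-4/3}$ & $\frac14v'$ iff $\theta$ is constant\\
Discrim., constant rewards & $2$ & $1$ & & \\
\bottomrule
\end{tabular}
\end{table}

\section{A population that escapes these laws}

Consider $N$ Poisson neurons, exactly one of which is active at a time, with mean spike count $\ln N$. The input is then revealed with probability $1-1/N$, and otherwise the population is silent. Let $\bar x$ be the prior mean.

\begin{theorem}\label{thm:sharp}
In either task with $p=2$, this channel has $D_N\asymp1/N$, and its dimension is at most $3\ell_N/\ln\ell_N$ for large $N$. In both tasks, all efficient codes satisfy
\[
Nv_N\wto(x-\bar x)^2,\qquad Nb_N\wto\bar x-x .
\]
\end{theorem}

Here the power laws fail, and the task has no influence on the bias. The constant $1/20$ that Eq.~(\ref{eq:low}) gives for $p=2$ thus cannot be replaced by $3$.

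\section{Discussion}

We have characterized the pooled bias and variance of asymptotically optimal observers, in channels for which the optimal code is in general unknown. Prat-Carrabin and Woodford \cite{PW} attribute the statistics of percepts to the prior, the task and the encoding constraint, and they expect their results to tolerate some correlation in the noise. For estimation in a low-dimensional channel without costs, the constraint sets only the overall scale, whatever the correlations. For discrimination, one further feature of the code matters: the granularity of its percepts.

Earlier derivations of power laws in neural coding \cite{GS,WS15,WSL,MP,PW} optimize a functional of the Fisher information. Ganguli and Simoncelli \cite{GS} allow for a particular correlation structure, within a family of warped tuning curves. With unimodal tuning and a constraint on the mean firing rate, they find $I\propto\pi^{1/2}$ when the average of $1/I$ is minimized, which agrees with the bound $\gamma\le2/3$ above. Hahn and Wei \cite{HW} expand the bias of a given smooth encoding for a range of decoders. Our relation $b=(\pi v)'/\pi$ is a pooled form of the bias formula of Ref.~\cite{PW}, to which it reduces when $v=1/I$.

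For a noiseless channel with $N$ symbols, the estimation case of Theorem~\ref{thm:main} is classical quantization theory \cite{PD,GL,KL}, and the discrimination exponents are those of Robson \cite{Robson} and Netzer \cite{Netzer}. The theorem explains why these discrete models and the smooth models above agree. It is known from particular coding schemes that gross channel errors can alter the best allocation of quantization levels \cite{MDR,ST}; Theorems~\ref{thm:main} and \ref{thm:sharp} locate the dimension at which this can begin for optimal codes. Our proofs borrow the change of variable used in quantization theory, the ball-growing argument of graph partitioning \cite{LR}, and Birg\'e's estimators built from tests \cite{Birge}. Protecting an analog code with gaps is also a familiar idea \cite{TK}.

The results have limits. They concern a scalar stimulus on a bounded interval, vanishing loss, unrestricted encoders, and noise that arises after encoding. They do not cover the maximization of mutual information, which is unchanged when stimuli are shuffled in a way that preserves the prior. A growing number of freely tuned neurons, each with a fixed signal-to-noise ratio, will typically violate Eq.~(\ref{eq:low}); for such populations our conclusions are conditional on locality. Locality is, however, a property of behavior, so it can be examined in data without any model of the neurons.

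\clearpage
\appendix
\section*{Supplementary Materials}

We usually drop the index $n$, and take $n$ large. We write $|S|$ for the Lebesgue measure of a set $S$. For a $C^1$ function $f$, the divided difference $f[y,y']=(f(y)-f(y'))/(y-y')$ is extended continuously by $f[y,y]=f'(y)$.

A \emph{net} is a maximal set of inputs at mutual distances greater than $1$. It is finite by (C2) and the boundedness of $\rho$, and every input is within distance $1$ of it. Assigning each input to a nearest net point partitions the inputs into \emph{cells}.

\section{Dimension of common channels}

This section proves Proposition~\ref{prop:dim}.

(i) Translation is continuous in $L^1$. Hence there is $A$ such that $\xi$ and $\xi+z$ are within $1/4$ in total variation when $\|z\|\le1/A$. Then $\rho=A\|m-m'\|/\nu$ satisfies (C1). Comparing volumes bounds the count in (C2) by $(2R+1)^d\le R^{3d}$. Let $\hat m$ be the net point nearest to $r$, so that $\rho(\hat m,m)\le2A\|\xi\|+1$. By Markov's inequality, (C3) holds as soon as $\E\exp((2A\|\xi\|+1)/k)\le2$, which is true for large $k$. In the Gaussian case, an affine change of coordinates makes $\xi$ standard. We can then take $A=2$, and the bound $\|\xi\|\le\sum_i|\xi_i|$ shows that $k=C_0d$ suffices.

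(ii) The Hellinger affinity $\alpha$ of $P_m$ and $P_{m'}$ is the product of the affinities of the signals, so $\alpha\ge1-\rho^2/32$. The total variation is at most $\sqrt{2(1-\alpha)}\le\rho/4$, which gives (C1).

For (C3) we use the following result on independent observations \cite{Birge}. There is an absolute constant $c_0>0$ such that, for any two inputs $\zeta$ and $\zeta'$ at positive distance, some test between them selects $\zeta'$ with probability at most $\exp(-c_0\rho(\zeta,\zeta')^2)$ under every $m$ with $\rho(m,\zeta)\le c_0\rho(\zeta,\zeta')$, and likewise with $\zeta$ and $\zeta'$ exchanged.

Run this test for each pair of net points. Let $\Delta(\zeta)$ be the largest distance from $\zeta$ to a net point that beats it, or zero if there is none, and let $\hat m$ minimize $\Delta$. Let $\zeta$ be a net point within distance $1$ of $m$. If $\hat m\ne\zeta$, one of the two beats the other, so $\rho(\hat m,\zeta)\le\Delta(\zeta)$. For $z\ge C_1k_0$, with $C_1$ a large absolute constant,
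\[
P_m(\Delta(\zeta)>z)\le\sum_{j\ge\lfloor z\rfloor}(j+1)^{k_0}e^{-c_0j^2}\le e^{-z}.
\]
Since (C3) is trivial for $t\le\ln2$, it holds with $k=C_0k_0$.

(iii) Treat the counts in short time bins as separate signals. As the bins shrink, the ratio of $\rho/4$ to the Euclidean distance between the vectors of square roots of the total mean counts tends uniformly to $1$. A comparison of volumes gives (C2) with $k_0=O(d)$, and (ii) applies. \qed

\section{Distribution of the loss}

\subsection{Reduction to a uniform prior}

For a code with stimulus $y\in[0,1]$, let $\mathcal E(A)=\E[\text{loss};(y,y')\in A]$, computed under the \emph{uniform} prior. Let $\|\mathcal E\|$ be the total mass of $\mathcal E$, so that $U=\inf\|\mathcal E\|$. Set $N_\delta=\{|y-y'|\le\delta\}$.

Put $y=H(x)=\int_0^xh$. Codes for $x$ correspond one-to-one to codes for $y$, and the expected loss of the original problem is $\int w\D\mathcal E$, where
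\[
w(y,y')=\frac{\pi(x)}{h(x)}\,H[x,x']^{-p}\quad(a=1),\qquad
w(y,y')=\frac{\pi(x)\pi(x')}{h(x)h(x')}\,H[x,x']^{1-p}\quad(a=2).
\]
In both cases $w$ is continuous and positive, and $w(y,y)=\pi^a/h^{p+1}=Z^{p+1}$. In particular, $U\asymp D$.

\subsection{Removing gross errors}

\begin{lemma}\label{lem:re}
Assume Eq.~(\ref{eq:low}), fix $\delta>0$, and let $s=D^{1/(2p)}$. For any codes with $\|\mathcal E\|=O(D)$, there are codes whose measures $\tilde{\mathcal E}$ satisfy
\[
\|\tilde{\mathcal E}\|\le\mathcal E(N_\delta)+o(D),\qquad
\tilde{\mathcal E}(|y-y'|>2s)=O(D^2).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an estimator.} There is a map $g(r)\in[0,1]$ such that
\begin{equation}\label{eq:g}
\int_0^1\E\big[|g-y|^p\,\big|\,y\big]\D y=O(D).
\end{equation}
In estimation, take the decoder. In discrimination, let $q(r,z)$ be the probability that the representation $r$ is picked over a fresh representation of the stimulus $z$, and put $g(r)=\int_0^1q(r,z)\D z$. Then $g-y=\int_y^1q-\int_0^y(1-q)$, so one of these two integrals is at least $|g-y|$. Their integrands lie in $[0,1]$, and $|z-y|^{p-1}$ is nondecreasing in $|z-y|$. Hence the expected loss given $y$ and $r$ is
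\[
\int_y^1q\,|z-y|^{p-1}\D z+\int_0^y(1-q)\,|z-y|^{p-1}\D z\ \ge\ \frac{|g-y|^p}p ,
\]
which gives Eq.~(\ref{eq:g}).

\emph{Step 2: each cell serves few stimuli.} Discard the stimuli with $\E[|g-y|^p|y]>\ell D$. They have measure $O(1/\ell)$. For the others, $|g-y|\le\sigma:=(5\ell D)^{1/p}$ with probability at least $4/5$. Two retained stimuli more than $2\sigma$ apart therefore have representations at total-variation distance at least $3/5$. By (C1), this distance is at most $1/2$ for two inputs in the same cell. Define the \emph{mass} of a net point as the measure of the retained stimuli encoded in its cell. Every mass is then at most $2\sigma$.

\emph{Step 3: separated clusters.} Let $\tau=4k\ell+2$ and $J=\lceil\ell^2\rceil$. By Eq.~(\ref{eq:low}), $J\tau\le\ell^4$, and
\[
(J\tau)^k\le e^{0.4\,\ell/p}<e^{\ell/2}\le(1+1/\ell)^J .
\]
Repeat the following as long as some net point of positive mass remains. Choose a remaining point $\zeta$ of largest mass, and let $A_j$ be the total mass of the remaining points within distance $j\tau$ of $\zeta$. By (C2), $A_J\le(J\tau)^kA_0$, so $A_{j+1}\le(1+1/\ell)A_j$ for some $0\le j<J$. Make the remaining points within distance $j\tau$ a cluster. Discard those at a distance in $(j\tau,(j+1)\tau]$, together with their stimuli. Remove both groups from further consideration.

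This discards a total mass of at most $1/\ell$. Let $S_C$ be the set of retained stimuli encoded in the cells of cluster $C$. Then
\[
\sum_C|S_C|=1-O(1/\ell),\qquad|S_C|\le2\sigma e^{0.4\,\ell/p}\le s .
\]
Inputs in the cells of one cluster are within $2\ell^4+2\le3\ell^4$ of each other. Net points in different clusters are more than $\tau$ apart, so at most one cluster has a net point within $\tau/2=2k\ell+1$ of $\hat m(r)$. Call it $\hat C(r)$, choosing a fixed cluster if there is none. By (C3), for every $y\in S_C$,
\begin{equation}\label{eq:id}
P(\hat C\ne C\,|\,y)\le2e^{-2\ell}=2D^2 .
\end{equation}

\emph{Step 4: closing the gaps.} Order the clusters arbitrarily, and set
\[
T_C(y)=|S_C\cap[0,y]|+\sum_{C'<C}|S_{C'}| .
\]
This map is nondecreasing and $1$-Lipschitz. Its range is an interval of length $|S_C|$, and these intervals tile $[0,\sum_C|S_C|]$. Up to null sets, $T_C$ is an increasing, measure-preserving bijection from $S_C$ to its range. The new encoder sends the stimulus $T_C(y)$, for $y\in S_C$, to the input $\mu(y)$.

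In estimation, the new decoder reports $T_{\hat C}(g)$. When $\hat C=C$, its error is at most $\min(|g-y|,s)$. By Eqs.~(\ref{eq:g}) and (\ref{eq:id}), the new loss is at most
\[
\mathcal E(N_\delta)+s^p\int P(|g-y|>\delta\,|\,y)\D y+2D^2=\mathcal E(N_\delta)+o(D).
\]

In discrimination, the new rule picks the later cluster if $\hat C(r)\ne\hat C(r')$. Otherwise it picks the larger of $g(r)$ and $g(r')$ if they differ by more than $\delta/2$, and follows the old rule if they do not. Misidentified clusters cost at most $4D^2$. When both clusters are identified, an error can occur only within a cluster, where $T_C$ preserves order and does not increase distances. Suppose in addition that both values of $g$ are within $\delta/4$ of the old stimuli $y$ and $y'$. An error then requires that the old rule be used and be wrong, and that $|y-y'|\le\delta$. Since each stimulus shares its cluster with a set of measure at most $s$, the new loss is at most
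\[
\mathcal E(N_\delta)+2s\int P(|g-y|>\delta/4\,|\,y)\D y+4D^2=\mathcal E(N_\delta)+o(D).
\]

Finally, stretch the new stimulus range to $[0,1]$. This multiplies losses by $1+O(1/\ell)$. In both tasks, an error at a distance greater than $2s$ then requires a misidentified cluster.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

(i) Work in the coordinate $y$. Any weak limit point of $\lambda_n$ is a probability measure on the diagonal, which we identify with a measure $\lambda$ on $[0,1]$. For a window $\varphi$ and small $|t|$, the map $S(y)=y+t\varphi(y)$ is an increasing diffeomorphism of $[0,1]$. Define a new code by encoding $S(y)$ as $\mu(y)$, and applying $S$ to the estimate, or keeping the comparison rule. Its loss is
\[
\int w(Sy,Sy')\,S[y,y']^p\,S'(y)\D\mathcal E
\quad\text{or}\quad
\int w(Sy,Sy')\,S[y,y']^{p-1}S'(y)S'(y')\D\mathcal E ,
\]
and it is at least $D$. Dividing by $D$ and passing to the limit gives $\int(1+t\varphi')^{p+1}\D\lambda\ge1$, with equality at $t=0$. Hence $\int\varphi'\D\lambda=0$. Since $\varphi'$ can be any continuous function of zero integral, $\lambda$ is Lebesgue measure, that is, $h(x)\D x$.

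(ii) The new codes of Lemma~\ref{lem:re} have loss $\int w\D\tilde{\mathcal E}=Z^{p+1}\|\tilde{\mathcal E}\|+o(D)$, which is at least $D$. Thus all codes with $\|\mathcal E\|=O(D)$ satisfy
\begin{equation}\label{eq:key}
D\le Z^{p+1}\mathcal E(N_\delta)+o(D).
\end{equation}
For efficient codes, this gives $\liminf\lambda_n(N_\delta)\ge Z^{-(p+1)}\min_{N_\delta}w$. The right side tends to $1$ as $\delta\to0$, and the left side is nondecreasing in $\delta$. The codes are therefore local.

Locality gives $D\sim Z^{p+1}\|\mathcal E\|\ge Z^{p+1}U$. Applying Eq.~(\ref{eq:key}) to codes with $\|\mathcal E\|\sim U$ gives the reverse inequality. \qed

\section{Bias and variance of the Bayesian mean}

Write $e=\hat x-x$. By the definition of the Bayesian mean,
\begin{equation}\label{eq:cal}
\E[e\,f(\hat x)]=0\qquad\text{for every bounded }f .
\end{equation}
Subtracting this identity with $f=\varphi$ gives, for any code and any window,
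\begin{equation}\label{eq:stein}
\int\varphi\pi b_n=\E[e\,\varphi(x)]=-\E\big[\varphi[x,\hat x]\,e^2\big].
\end{equation}
Now suppose that
\begin{equation}\label{eq:lind}
\E e^2=O(D),\qquad\E[e^2;|e|>\delta]=o(D)\quad\text{for every }\delta>0 .
\end{equation}
By uniform continuity, $\E[f(x,\hat x)e^2]=\int f(x,x)\pi v_n+o(D)$ for every continuous $f$. If in addition $v_n/D$ converges weakly to $v_*$ as a measure on $[0,1]$, Eq.~(\ref{eq:stein}) yields
\begin{equation}\label{eq:bv}
b_n/D\wto(\pi v_*)'/\pi .
\end{equation}
Here we have used the fact that dividing a window by $\pi$ gives another window.

\subsection{Proof of Theorem \ref{thm:est}}

Efficiency and locality give Eq.~(\ref{eq:lind}). By Theorem~\ref{thm:main}(i), $\pi v_n/D$ converges weakly to $h=\pi^{1/3}/Z$. Equation~(\ref{eq:bv}) gives the bias. \qed

\subsection{Proof of Theorem \ref{thm:disc}, parts (i) and (ii)}

\emph{An exact identity.} Let $\varphi\in C^1[0,1]$, and let $\Phi'=\varphi$ and $\Psi'=\varphi F$. Let $\tilde G(t)=\frac12(G(t)+G(t^-))$, the probability that a percept equal to $t$ is picked. The larger stimulus has distribution function $F^2$, and the larger percept has distribution function $G^2$. Therefore
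\[
D\int\Phi[x,x']\D\lambda_n=\E\big[\Phi(\max(x,x'))-\Phi(x_{\rm picked})\big]
=\int\varphi\,(G^2-F^2)-2\E\big[(\Phi(x)-\Phi(\hat x))\tilde G(\hat x)\big].
\]
Since $G^2-F^2=(G-F)^2+2F(G-F)$, this equals
\begin{equation}\label{eq:exact}
\int\varphi\,(G-F)^2+2\E[\Psi(x)-\Psi(\hat x)]-2\E\big[(\Phi(x)-\Phi(\hat x))\tilde G(\hat x)\big].
\end{equation}
Expand $\Psi$ and $\Phi$ to second order around $\hat x$. The first-order terms vanish by Eq.~(\ref{eq:cal}). For $\varphi=1$ we have $\Psi''=\pi$ and $\Phi''=0$, so for every encoder
\begin{equation}\label{eq:lower}
\text{expected discrimination loss}\ \ge\ \int(G-F)^2+(\min\pi)\,\E e^2 .
\end{equation}

\emph{Gross errors of the Bayesian mean.} By Eq.~(\ref{eq:lower}), $\E e^2=O(D)$. In particular, $\tilde G\to F$ uniformly. Suppose that $\hat x>x+\delta$. With probability at least $\frac\delta3\min\pi-o(1)$, uniformly in $x$, the other stimulus lies in $[x+\delta/3,x+2\delta/3]$ and is estimated with an error smaller than $\delta/3$. The observer then picks wrongly between stimuli at least $\delta/3$ apart. By locality, $P(e>\delta)=o(D)$. The case $e<-\delta$ is symmetric, so Eq.~(\ref{eq:lind}) holds.

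\emph{The limit.} We have $\Psi''=\varphi'F+\varphi\pi$ and $\Phi''=\varphi'$. The terms in $\varphi'F$ cancel in Eq.~(\ref{eq:exact}), up to $o(D)$. Theorem~\ref{thm:main}(i) now gives
\begin{equation}\label{eq:sum}
\frac1D\int\varphi\,\big[(G-F)^2+\pi^2v_n\big]\to\int\varphi h .
\end{equation}

We next compare the two terms. If $G(t)>F(t)$, the event $\{\hat x\le t<x\}$ has probability at least $G(t)-F(t)$. On this event $F(x)-F(t)$ is positive, and $F(x)$ is uniformly distributed. This and the symmetric case show that
\[
(G(t)-F(t))^2\le2\,\E\big[|F(x)-F(t)|;\ t\text{ lies between }x\text{ and }\hat x\big].
\]
Integrating against $\varphi(t)\ge0$ and using Eq.~(\ref{eq:lind}), we get
\[
\int\varphi\,(G-F)^2\le\int\varphi\,\pi^2v_n+o(D).
\]
Along a subsequence, the measures $\pi^2v_n/D$ and $(G-F)^2/D$ converge weakly. Their limits sum to $h$ by Eq.~(\ref{eq:sum}), and the second is at most the first. They are thus $\theta h$ and $(1-\theta)h$, with $\frac12\le\theta\le1$. As $h=\pi^{2/3}/Z$, Eq.~(\ref{eq:bv}) completes the proof of Eq.~(\ref{eq:theta}). The equation $(\pi v_*)'=\frac14\pi v_*'$ is equivalent to $(\pi^{4/3}v_*)'=0$, which proves (i).

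For (ii), let $A$ lie to the left of $B$; the other case is symmetric. Every limit point of $D^{-1}\int\varphi\pi b_n$ has the form
\[
-\frac1Z\int\varphi'\theta\pi^{-1/3}\ \ge\ \frac1Z\Big[\tfrac12\big(\max_B\pi\big)^{-1/3}-\big(\min_A\pi\big)^{-1/3}\Big]>0 .\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:disc}, parts (iii) and (iv)}

We use the following fact. If $\xi$ and $\xi'$ are independent and identically distributed, then
\begin{equation}\label{eq:add}
2\int_0^\infty t\,P(\xi-\xi'>t)\D t=\operatorname{Var}\xi .
\end{equation}
The left side is the discrimination loss per unit length, under the uniform prior and away from the boundary, when the estimates $y+\xi$ and $y'+\xi'$ are compared.

\emph{The channel.} The inputs consist of $N$ symbols, transmitted without noise, and of a segment $[0,B]$, transmitted with additive noise uniform on $[-\frac12,\frac12]$. The outputs of the two parts are distinct. To define $\rho$, place the point $m$ of the segment at $4m$ on a line, and the symbols at $4B+2,4B+4,\dots$. Then (C1) holds, the count in (C2) is at most $2R+1\le R^3$, and the input can always be located to within distance $2$. The dimension is thus at most $3$.

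\emph{A lower bound.} Take the uniform prior, and suppose that stimuli of measure $\beta$ are sent to symbols. Two stimuli that share a symbol are misordered with probability $1/2$. Closing gaps as in Lemma~\ref{lem:re} shows that $\iint_{S\times S}|y-y'|\ge|S|^3/3$ for any set $S$. These pairs therefore contribute at least $\beta^3/(6N^2)$ to the loss.

Now close the gaps in the set sent to the segment, and stretch it to $[0,1]$. This shows that pairs from this set contribute at least $(1-\beta)^3$ times the loss of some code that uses only the segment. For such a code, let $f$ be the density of $r$, which is supported on an interval of length $B+1$. The posterior given $r$ is uniform on a set of measure $f(r)$, so its variance is at least $f(r)^2/12$. By Eq.~(\ref{eq:lower}), the loss of this code is at least $\int f^3/12\ge1/(12(B+1)^2)$. Adding the two contributions and minimizing over $\beta$ gives
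\begin{equation}\label{eq:U}
U\ge\big(\sqrt6\,N+\sqrt{12}\,(B+1)\big)^{-2}.
\end{equation}

\emph{Matching codes.} In the coordinate $y=H(x)$, fix a finite union of intervals $S$, and let $L\to\infty$. Cut $S$ into bins of width $\sqrt6/L$, with at most one shorter bin per interval, and give each bin its own symbol. Map each interval of the complement linearly into the segment, with slope $L/\sqrt{12}$, leaving gaps of length $1$ between the images. This requires
\[
N=|S|\,L/\sqrt6+O(1),\qquad B=(1-|S|)\,L/\sqrt{12}+O(1),
\]
so Eq.~(\ref{eq:U}) gives $U\ge(1-o(1))L^{-2}$.

Compare stimuli using the bin centers and the linear inverses as estimates. Under the uniform prior, the loss per unit length is $(\sqrt6/L)^2/6=L^{-2}$ on $S$. It is also $L^{-2}$ off $S$, by Eq.~(\ref{eq:add}). The endpoints of the intervals contribute $O(L^{-3})$. All errors have size $O(1/L)$, so the loss in the original problem is $(1+o(1))Z^3L^{-2}$. By Theorem~\ref{thm:main}(ii), these codes are efficient, and they remain so with the Bayesian rule.

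Away from those endpoints, the posterior of $y$ is asymptotically uniform on an interval, of length $\sqrt6/L$ on $S$ and $\sqrt{12}/L$ off $S$. Its variance is asymptotic to $\theta L^{-2}$, with $\theta=\frac12$ on $S$ and $\theta=1$ off $S$. Hence $v_n/D$ converges weakly to $\theta/(Z^3h^2)=\theta\pi^{-4/3}/Z$.

Such step functions are weakly dense among measurable functions with values in $[\frac12,1]$, so a diagonal argument yields every $\theta$. If $\max\pi<8\min\pi$, the function $\theta=(\pi/\max\pi)^{1/3+\eta}$ is admissible for small $\eta>0$. It gives $\pi v_*\propto\pi^\eta$, whose derivative has the sign of $\pi'$. This proves (iii).

\emph{The Gaussian channel.} By Eq.~(\ref{eq:add}), the linear encoder shows that $U\le\nu^2$. Now take any encoder, with $y$ uniform, and write $\mathrm{Ent}$ for differential entropy. Comparison with the density proportional to $\exp(-\mathrm{dist}(r,[0,1])/\sqrt\nu)$ gives $\mathrm{Ent}(r)\le\ln(1+2\sqrt\nu)+\sqrt\nu$. Hence
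\[
\mathrm{Ent}(y|r)=\mathrm{Ent}(r|y)-\mathrm{Ent}(r)\ge\mathrm{Ent}\big(N(0,\nu^2)\big)-o(1).
\]
The Gaussian maximizes entropy at a given variance, so every estimator of $y$ has a mean squared error of at least $(1-o(1))\nu^2\ge(1-o(1))U$.

Apply this to the estimator $H(\hat x)$ of an efficient code, along a subsequence as in (i). Under the uniform prior on $y$, its mean squared error is
\[
\int h^3v_n+o(D)\sim DZ^{-3}\int\theta h\sim U\int\theta h .
\]
Thus $\int\theta h\ge1$, and $\theta=1$ almost everywhere. \qed

\section{Metabolic costs}

This section proves Theorem~\ref{thm:cost}. We use the coordinate $u=F(x)$, which is uniformly distributed, and write $\hat u=F(\hat x)$. The squared error is $W(u,\hat u)(\hat u-u)^2$, where $W(u,u')=(F^{-1}[u,u'])^2$ is continuous and positive. Put $\omega(u)=W(u,u)=\pi(x)^{-2}$.

\subsection{Proof of part (i)}

Along a subsequence, the measures $\E[(\hat u-u)^2|u]\D u/D$ and $c(\mu(u))\D u/D$ converge weakly, to $V$ and $\kappa$. By efficiency and locality, $\int\omega\D V+\int\D\kappa=1$.

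Take finitely many disjoint closed intervals $I_j$, and increasing affine maps $T_j$, with slopes $t_j$, such that the images $T_j(I_j)$ tile $[0,1]$. Encode $T_j(u)$ as $\mu(u)$, for $u\in I_j$. Decode by applying to $\hat u$ a Lipschitz map into $[0,1]$ that agrees near each $I_j$ with $T_j$, clipped to $[0,1]$. The objective of this code is at least $D$. By locality, passing to the limit gives
\begin{equation}\label{eq:cut}
\sum_j\int_{I_j}\big[t_j^3\,\omega(T_ju)\D V+t_j\D\kappa\big]\ \ge\ \int\omega\D V+\int\D\kappa .
\end{equation}

If $V+\kappa$ had a singular part, a finite union of relatively open intervals of arbitrarily small length would carry at least half of it. Deleting this union and stretching the rest uniformly would violate Eq.~(\ref{eq:cut}). So both measures have densities. By continuity, Eq.~(\ref{eq:cut}) also holds for intervals that share endpoints. The density of $V$ at $u=F(x)$ defines $\pi^2v_*$, and Eq.~(\ref{eq:bv}) gives the bias.

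Let $u_1\ne u_2$ be interior Lebesgue points of both densities. Let $V_i$ be the density of $V$ at $u_i$, and $\omega_i=\omega(u_i)$. For $\{i,j\}=\{1,2\}$, put $t_i=(\omega_i/\omega_j)^{1/3}$, and fix a small $\alpha>0$. From $[u_i,u_i+\eta]$, remove an initial piece of length $\alpha\eta/t_i$, scale it by $t_i$, and place it at the start of $[u_j,u_j+\eta]$. Rescale the rest of $[u_i,u_i+\eta]$ to fill the remaining length $(1-\alpha)\eta$ of that interval. Leave all other stimuli in place.

The inputs that served $[u_i,u_i+\eta]$ still serve a total length $\eta$, so the cost term changes by $o(\eta)$. Dividing Eq.~(\ref{eq:cut}) by $\eta$ and letting $\eta\to0$ gives
\[
\sum_{i=1,2}V_i\Big[\alpha\,\omega_jt_i^2+\omega_i\frac{(1-\alpha)^3}{(1-\alpha/t_i)^2}-\omega_i\Big]\ge0 .
\]
The left side vanishes at $\alpha=0$, so its derivative there is nonnegative:
\[
3\big(\omega_2^{1/3}-\omega_1^{1/3}\big)\big(V_1\omega_1^{2/3}-V_2\omega_2^{2/3}\big)\ge0 .
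\]
Since $V_i\omega_i^{2/3}=\pi^{2/3}(x_i)v_*(x_i)$, this is Eq.~(\ref{eq:mono}). \qed

\subsection{Proof of part (ii)}

With costs, the location of a cluster matters, so we place the clusters at random in a way that preserves the objective on average.

Apply Steps 2 and 3 of Lemma~\ref{lem:re} in the coordinate $u$, with $g=\hat u$ and $p=2$. Fix $0<\beta<1/4$. Divide $[0,1]$ into $M$ equal bins, so that $W$ is within a factor $1+\beta$ of a constant $\omega_j$ when both of its arguments lie in bin $j$. Fix $0<\delta\le\beta/(2M)$, and also discard the stimuli within $\delta$ of the end of a bin. Each bin retains a length of at least $(1-\beta)/M-o(1)$.

Let $S_{Cj}$ be the retained part of $S_C$ in bin $j$, and $a_{Cj}$ its measure. We ignore the pairs with $a_{Cj}=0$. Define
\[
\sigma_{Cj}^2=\frac D\ell+\frac1{a_{Cj}}\int_{S_{Cj}}\E\big[(\hat u-u)^2;|\hat u-u|\le\delta\,\big|\,u\big]\D u,
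\qquad K_C=\sum_j\frac{a_{Cj}}{\sigma_{Cj}} .
\]
Since $D/\ell\le\sigma_{Cj}^2\le2\ell D$, any ratio $\sigma_{Cj}/\sigma_{Ci}$ is at most $2\ell$.

Independently for each cluster, assign $C$ to bin $j$ with probability $a_{Cj}/(\sigma_{Cj}K_C)$. In that case, let $T_C$ be a continuous map with slope $\sigma_{Cj}/\sigma_{Ci}$ on $S_{Ci}$, for each $i$, and slope zero elsewhere. Encode and decode through $T_C$, as in Step 4 of the lemma. The range of $T_C$ has length $K_C\sigma_{Cj}\le2\ell s$.

An old error of size at most $\delta$ stays within its bin $i$, and is multiplied by at most $\sigma_{Cj}/\sigma_{Ci}$. Such errors give an integrated squared error of at most
\[
\sum_i(\sigma_{Cj}/\sigma_{Ci})^3a_{Ci}\sigma_{Ci}^2=K_C\sigma_{Cj}^3 .
\]
The cost of the cluster is at most $K_C\sigma_{Cj}\bar c_C$, where $\bar c_C$ is the supremum of $c$ over its cells. Summed over all clusters, the larger old errors contribute $O(\ell\,(\ell s)^2D)=o(D)$, and misidentified clusters contribute $O(D^2)$.

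Let $Y$ be the sum over clusters of $\omega_jK_C\sigma_{Cj}^3+K_C\sigma_{Cj}\bar c_C$, with $j$ the assigned bin. Let $\Gamma=\lambda_n(|\hat u-u|>\delta)$. Because the costs vary slowly,
\[
\E Y=\sum_{C,j}a_{Cj}\big(\omega_j\sigma_{Cj}^2+\bar c_C\big)\le(1+\beta)(1-\Gamma)D+o(D).
\]
The length assigned to bin $j$ has mean $\sum_Ca_{Cj}$ and variance at most $2\ell s\to0$. With probability tending to $1$, every bin thus receives a length of at least $(1-2\beta)/M$. Some assignment with this property has $Y\le(1+o(1))\E Y$.

For this assignment, place the intervals of each bin end to end, and rescale them to fill the bin. The objective of the resulting code is at least $D$, so
\[
D\le(1+\beta)^2(1-2\beta)^{-3}(1-\Gamma)D+o(D).
\]
Hence $\limsup\Gamma=O(\beta)$. Since $\Gamma$ is nonincreasing in $\delta$, and both $\beta$ and $\delta$ can be taken arbitrarily small, the codes are local. \qed

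\section{The population with one active neuron}

This section proves Theorem~\ref{thm:sharp}. Put $\varepsilon=1/N$, $\hat x_0=\E[x|\mu(x)]$ and $M_0=\E(\hat x_0-x)^2$. The Bayesian mean is $\bar x$ when the population is silent, and $\hat x_0$ otherwise.

In estimation, the loss is $(1-\varepsilon)M_0+\varepsilon\operatorname{Var}x$. An encoder with $N$ equal bins has $M_0=O(\varepsilon^2)$. Thus $D\asymp\varepsilon$, and efficiency forces $M_0=o(\varepsilon)$.

In discrimination, the loss is $(1-\varepsilon)^2L_0+2\varepsilon(1-\varepsilon)L_1+O(\varepsilon^2)$, where $L_i$ is the expected loss when $i$ of the two representations are silent. By Jensen's inequality,
\[
L_1=\E\max(x,x')-\E\max(\hat x_0,\bar x)\ \ge\ \E\max(x,x')-\E\max(x,\bar x)>0 .
\]
Equal bins attain this bound in the limit, with $L_0=O(\varepsilon^2)$. Thus $D\asymp\varepsilon$, and efficiency forces $L_0=o(\varepsilon)$. By Eq.~(\ref{eq:lower}), applied to the noiseless channel, again $M_0=o(\varepsilon)$.

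In both tasks,
\[
v_N=(1-\varepsilon)(\hat x_0-x)^2+\varepsilon(x-\bar x)^2,\qquad
b_N=(1-\varepsilon)(\hat x_0-x)+\varepsilon(\bar x-x).
\]
Integrated against a window, each first term is $O(M_0)$; for the bias this follows from Eq.~(\ref{eq:stein}). This proves the two limits.

It remains to bound the dimension. Let $K=\lceil\ln N\rceil$ and $j=\lceil\ln N/\ln K\rceil$. Place the $N$ inputs at distinct points of $\{2,4,\dots,2K\}^j$, with the supremum metric, and set $k=2j$. Distinct inputs are at distance at least $2$, so (C1) holds. A ball of radius $R\ge2$ contains at most $(R+1)^j\le R^k$ inputs, so (C2) holds. Let $\hat m$ be the neuron that fires, if there is one. The probability in (C3) is zero for $t\ge K/j$, and otherwise it is at most $1/N\le e^{-t}$. Finally $\ell=\ln N+O(1)$, so $k\sim2\ell/\ln\ell$. \qed

\end{document}
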